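# Efficient Enumeration of Minimal Relevant Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of features is I$\delta$-relevant for a prediction if, with probability at most $\delta$, a random point agrees with the instance on those features and yet gets another class. Izza et al. showed how to find one subset-minimal such set, and proved a hitting set duality with a view to enumerating them all. Duality alone gives no bound on the running time, because the dual family can be exponentially larger than the family sought. This paper proves two inequalities that control the dual family. The first holds for every classifier under the uniform distribution. For decision trees, OBDDs and d-DNNFs, it yields enumeration with delay polynomial in the input size and $1/\delta$. The second is a linear, asymptotically sharp bound for decision trees that does not depend on $\delta$. It yields enumeration in incremental quasi-polynomial time for every threshold and every mixture of product distributions. More generally, the second bound holds for any sum of products of nonnegative nondecreasing univariate functions. It therefore removes the degree and range restrictions from known results on generating the maximal integer solutions of monotone polynomial inequalities. Hardness results show where these guarantees stop.

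## 1 Introduction

Wäldchen et al. [21] introduced $\delta$-relevant sets, which explain a prediction by features that preserve it with high conditional probability. That property is not monotone, and finding a single subset-minimal set is NP-hard already for decision trees (DTs) [1]. Izza et al. [17] proposed a monotone alternative, I$\delta$-relevant sets, which bound a joint probability instead. They showed that one minimal set can be found in polynomial time for DTs and for knowledge compilation (KC) languages that support conditioning and counting. They also extended to these sets the duality between abductive and contrastive explanations [16].

The purpose of such a duality is enumeration. A prediction usually has many minimal explanations, and a greedy algorithm returns an arbitrary one. However, a duality-based enumerator produces explanations and dual sets in an order that it does not control. It is efficient only if it meets few dual sets for each explanation. For DTs and $\delta=0$ this is immediate, since there are no more minimal dual sets than paths [15]. For $\delta>0$, both families can be exponentially large.

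This paper bounds one family in terms of the other, and derives the complexity of enumeration. Let $m$ be the number of features.

First, the paper shows that, for **every classifier** under the uniform distribution, an enumerator that has found $n$ explanations has met $O(\delta^{-1}n\log(2n))$ dual sets. As a consequence, all minimal I$\delta$-relevant sets can be listed with $\tilde O(m/\delta^2)$ probability evaluations between outputs.

Second, and this is the main result, the paper proves a **linear dual bound for sums of products** of monotone univariate functions, with any number of factors per product (Proposition 3). Hence the maximal integer solutions of any system of packing inequalities given by polynomials with nonnegative coefficients can be generated in incremental quasi-polynomial time.

Third, the paper applies this bound to a DT in which $N$ paths predict another class. The number of dual sets is at most $N+m-1$ times the total length of the explanations found, **for every $\delta$**. This is sharp up to a factor $1+o(1)$. It makes enumeration polynomially equivalent to hypergraph dualization, as it is for exact explanations.

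Fourth, the paper shows that the guarantee for DTs extends neither to OBDDs nor to the dual sets. The table summarizes the results for the uniform distribution. "Hard" means that testing whether a list is complete is coNP-hard.

| Classifier | Either family, $1/\delta$ polynomial | Explanations, any $\delta$ | Dual sets, any $\delta$ |
|---|---|---|---|
| DT | polynomial delay | incremental quasi-polynomial | hard |
| OBDD, d-DNNF | polynomial delay | hard | hard |

**Related work.** Research on probabilistic explanations has concentrated on finding one set [1, 7, 17, 20, 21]. For exact explanations, de Colnet and Marquis [10] showed that enumeration for DTs and OBDDs is at least as hard as dualization.

The method of dual bounds is due to Boros, Elbassioni, Gurvich, Khachiyan and Makino. They proved such bounds for linear systems [4], infrequent itemsets [5], weighted transversals [6] and polymatroid functions [3]. The closest result is that of Khachiyan et al. [18], as stated in [11]. For a sum of $s$ products, each with at most $p$ univariate factors, and a list $\mathcal Y$ of solutions, their bound is $sp(2|\mathcal Y|+1)^p$. Elbassioni [11] treats polynomials with unbounded $p$. His bound is quasi-polynomial when the integer threshold, or its distance from the maximum value, is quasi-polynomially bounded. Proposition 3 replaces the exponent $p$ by $1$ and has no numerical condition.

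None of the earlier bounds is polynomial for DTs. There $p$ can equal $m$, while the range in [3, 11] and the number of rows in [5] can be exponential in $m$. The proofs below adapt the averaging induction behind the intersection inequalities of [6, 18]. The new ingredient is control of the probability mass located on the dual sets themselves.

**Organization.** Section 2 fixes notation. Sections 3 and 4 prove the two inequalities, and Section 5 turns them into algorithms. Section 6 states the hardness results, and Section 7 concludes.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$. Each has a finite domain with at least two values, and $\mathbb F$ is the product of these domains. Fix a classifier $\kappa$ on $\mathbb F$ and an instance $\mathbf v$ with $\kappa(\mathbf v)=c$. A *counterexample* is a point $\mathbf x$ with $\kappa(\mathbf x)\ne c$. Probabilities refer to the uniform distribution on $\mathbb F$ unless stated otherwise.

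**Relevant sets.** The *error* of $S\subseteq\mathcal F$ is
$$\epsilon(S)=\Pr\nolimits_{\mathbf x}(\kappa(\mathbf x)\ne c,\ \mathbf x_S=\mathbf v_S).$$
It does not increase as $S$ grows, and $\epsilon(\mathcal F)=0$.

**Definition 1 (I$\delta$-relevant and dual sets [17]).** Let $\delta\in[0,1]$. A set $S$ is *I$\delta$-relevant*, or simply *relevant*, if $\epsilon(S)\le\delta$. Otherwise call it *deficient*. A set $T$ is *dual* if $\mathcal F\setminus T$ is deficient. The subset-minimal relevant sets form $\mathbb C_{\min}$, and the subset-minimal dual sets form $\mathbb D_{\min}$.

For $\delta=0$, these are the abductive and the contrastive explanations. They also describe conditional precision at any fixed size. With boolean features, a set of $j$ features has precision at least $p$ exactly when it contains a member of $\mathbb C_{\min}$ for $\delta=(1-p)2^{-j}$.

Write $\mathrm{MHS}(\mathbb A)$ for the minimal hitting sets of a family $\mathbb A$, and let $\|\mathbb A\|=\sum_{S\in\mathbb A}|S|$. The duality of [17] says that $\mathbb D_{\min}=\mathrm{MHS}(\mathbb C_{\min})$. For a nonempty family $\mathbb A$ of relevant sets, define
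$$\mathbb D(\mathbb A)=\{T\in\mathrm{MHS}(\mathbb A): T\text{ is dual}\}.$$
Every dual set hits every relevant set. Hence $\mathbb D(\mathbb A)$ can only grow with $\mathbb A$, and $\mathbb D(\mathbb C_{\min})=\mathbb D_{\min}$. A *dual bound* is an upper bound on $|\mathbb D(\mathbb A)|$.

For relevant $S$, the procedure $\mathsf{Shrink}(S)$ returns a minimal relevant subset by one pass of deletions. For deficient $S$, the procedure $\mathsf{Grow}(S)$ returns a maximal deficient superset by one pass of additions. They use at most $|S|$ and $m$ evaluations of $\epsilon$, respectively.

**Decision trees.** Each edge of a DT restricts one feature to a subset of its domain, and each point follows exactly one path. Thus the paths partition $\mathbb F$ into product sets. The number of paths that predict a class other than $c$ is denoted by $N$.

**Enumeration.** The *delay* of an algorithm is the longest time before its first output, between two outputs, or after its last. An algorithm runs in *incremental (quasi-)polynomial time* if, for every $t$, it has produced $t$ outputs or stopped within time (quasi-)polynomial in $t$ and the input size.

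The problem $\mathsf{Dual}$ takes $\mathbb A$ and $\mathbb B\subseteq\mathrm{MHS}(\mathbb A)$. It returns a member of $\mathrm{MHS}(\mathbb A)\setminus\mathbb B$, or reports that there is none. With $L=|\mathbb A|+|\mathbb B|$, it is solvable in time $\mathrm{poly}(m)L^{o(\log L)}$ [2, 12]. Its analogue over integer boxes is also solvable in quasi-polynomial time [4].

**Example 1 (running example).** Let $\kappa=(x_1\wedge x_2)\vee\dots\vee(x_{2t-1}\wedge x_{2t})$ and $\mathbf v=(1,\dots,1)$. The DT that examines the pairs in turn has $N=2^t$. For $\delta<4^{-t}$, the family $\mathbb C_{\min}$ consists of the $t$ pairs, and $\mathbb D_{\min}$ consists of the $2^t$ sets with one feature from each pair. For $t=2$ and $\delta=1/16$, the two families are all six 2-element sets and all four 3-element sets.

## 3 Dual Bounds for Arbitrary Classifiers

Under any distribution, let $\alpha(R)$ be the probability of drawing a counterexample that agrees with $\mathbf v$ exactly on $R$. Then
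$$\epsilon(S)=\sum_{R\supseteq S}\alpha(R),\qquad \sum_R\alpha(R)\le1. \tag{1}$$
This section needs only one assumption on the distribution, namely an integer $k\ge1$ such that
$$\epsilon(S)\le\delta/2\quad\text{whenever }|S|>k. \tag{2}$$
The uniform distribution has $\epsilon(S)\le2^{-|S|}$, so it satisfies (2) with $k=\lfloor\log_2(2/\delta)\rfloor$.

**Proposition 1.** *Let $\delta>0$ and assume (2). Every family $\mathbb A$ of $n\ge1$ relevant sets satisfies*
$$|\mathbb D(\mathbb A)|\le n\beta_n,\qquad\text{where }\beta_n=2^k+\frac2\delta\sum_{i=1}^n\frac1i .$$
*In particular, $|\mathbb D(\mathbb A)|\le\frac2\delta\,n(2+\ln n)$ for every classifier under the uniform distribution.*

*Proof.* Let $U=\bigcup\mathbb A$. Call a set *$\mathbb A$-free* if it contains no member of $\mathbb A$. Let $\mathbb X(\mathbb A)$ consist of those maximal $\mathbb A$-free subsets of $U$ that are deficient. The map $T\mapsto U\setminus T$ injects $\mathbb D(\mathbb A)$ into $\mathbb X(\mathbb A)$. We prove $|\mathbb X(\mathbb A)|\le n\beta_n$ by induction on $n$.

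If $\epsilon(U)>\delta/2$, then $|U|\le k$ and so $|\mathbb X(\mathbb A)|\le2^k$. We may therefore assume that $a=\delta-\epsilon(U)\ge\delta/2$.

For $R\subseteq\mathcal F$, let $\mathbb A_R$ and $\mathbb X_R$ be the members of $\mathbb A$ and of $\mathbb X(\mathbb A)$ contained in $R$. Put $U_R=\bigcup\mathbb A_R$. Take $X\in\mathbb X_R$ and $i\in(R\cap U)\setminus X$. By maximality, $X\cup\{i\}$ contains some $S\in\mathbb A$. This $S$ contains $i$ and belongs to $\mathbb A_R$. Two facts follow:

- $X$ contains $(R\cap U)\setminus U_R$, so $X$ is determined by $X\cap U_R$.
- $X\cap U_R$ is a maximal $\mathbb A_R$-free subset of $U_R$. It is deficient because $X$ is.

Thus $|\mathbb X_R|\le1$ if $\mathbb A_R$ is empty, and $|\mathbb X_R|\le|\mathbb X(\mathbb A_R)|$ otherwise. When $R\not\supseteq U$ we have $|\mathbb A_R|<n$, so induction gives $|\mathbb X_R|\le1+\beta_{n-1}|\mathbb A_R|$. For $n=1$, only the empty case occurs. By (1),
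$$\begin{aligned}
a\,|\mathbb X(\mathbb A)|&\le\sum_{X\in\mathbb X(\mathbb A)}\bigl(\epsilon(X)-\epsilon(U)\bigr)=\sum_{R\not\supseteq U}\alpha(R)\,|\mathbb X_R|\\
&\le1+\beta_{n-1}\sum_{S\in\mathbb A}\bigl(\epsilon(S)-\epsilon(U)\bigr)\le1+\beta_{n-1}na .
\end{aligned}$$
Dividing by $a$ gives $|\mathbb X(\mathbb A)|\le2/\delta+n\beta_{n-1}=n\beta_n$. $\square$

A power of $1/\delta$ is unavoidable. Example 1 with $\delta=4^{-t}/2$ has $O(\log(1/\delta))$ minimal relevant sets and $(2\delta)^{-1/2}$ minimal dual sets.

## 4 Dual Bounds for Sums of Products

The counterexamples of a DT split into $N$ product sets. This section uses that structure to remove the dependence on $\delta$. The argument also allows bounded dependence between coordinates.

**Definition 2 ($\rho$-product measure).** Let $\rho\ge1$. A measure on a product of $n$ finite sets is *$\rho$-product* if it has the form
$$\mu(z)=h(z)\prod_{j=1}^n\pi_j(z_j),$$
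where $\pi_j\ge0$, $h>0$, and $h(z)\le\rho\,h(z')$ whenever $z$ and $z'$ differ in one coordinate.

The case $\rho=1$ gives the product measures, including point masses. A Markov chain whose initial and transition probabilities are at least $p$ is $p^{-2}$-product.

**Proposition 2.** *A $\rho$-product measure remains $\rho$-product when it is set to zero outside a product set. Its image under a coordinatewise surjection is also $\rho$-product, with each new factor obtained by summing $\pi_j$ over the fibres.*

*Proof.* For the first claim, set the excluded values of each $\pi_j$ to zero. For the second, it suffices to map the first coordinate. Let $\pi'_1(u)$ be the sum of $\pi_1$ over the fibre of $u$. On that fibre write $\pi_1(a)=\pi_1'(u)\theta_u(a)$, with $\theta_u$ a probability vector. The image has the required form with
$$h'(u,z_2,\dots,z_n)=\sum_a\theta_u(a)\,h(a,z_2,\dots,z_n).$$
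Changing one of $z_2,\dots,z_n$ changes each term by a factor of at most $\rho$. Changing $u$ gives another average of numbers that are all within a factor $\rho$ of one another. $\square$

**The main inequality.** Let $\Lambda=\prod_{j=1}^n\{0,\dots,u_j\}$, ordered coordinatewise. Write $z>b$ if $z\ge b$ and $z\ne b$, and let $e_j$ be the $j$-th unit vector. Given a nonempty $\mathcal Y\subseteq\Lambda$, call $z$ *covered* if $z\le y$ for some $y\in\mathcal Y$. Let $\mathcal I(\mathcal Y)$ be the antichain of minimal uncovered points. Put $q(y)=|\{j:y_j<u_j\}|$.

**Proposition 3 (linear dual bound).** *Let $\mu=\mu_1+\dots+\mu_s$ be a sum of $\rho$-product measures on $\Lambda$, and let $f(x)=\sum_{z\le x}\mu(z)$. Let $\mathcal Y\subseteq\Lambda$ be nonempty, and let $\mathcal X_0\subseteq\mathcal I(\mathcal Y)$. If a real number $\delta$ satisfies $f(y)\le\delta<f(x)$ for all $y\in\mathcal Y$ and $x\in\mathcal X_0$, then*
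$$|\mathcal X_0|\le\bigl(s+\rho^2(n-1)\bigr)\sum_{y\in\mathcal Y}q(y).$$

As in Proposition 1, the proof averages an induction hypothesis against the measure. The hypothesis does not apply at the points of $\mathcal X_0$ themselves. Earlier, their total mass was bounded by $1$, which cost a factor $1/\delta$. Here, either such a point can be charged to a member of $\mathcal Y$ and deleted, or its mass can be moved to a rectangle where the hypothesis has slack. The choice of coordinate in Step 1 follows the argument for linear inequalities in [4].

*Proof.* Let $\pi_{\ell j}$ be the factors of $\mu_\ell$. Adding a sufficiently small constant to all their values preserves $\max_{\mathcal Y}f<\min_{\mathcal X_0}f$. After adjusting $\delta$, we may assume that the factors are positive. Then
$$G_{\ell j}(a)=\pi_{\ell j}(0)+\dots+\pi_{\ell j}(a)$$
is positive and strictly increasing in $a$.

Call a point $x$ *$(y,j,\ell)$-close* if $x_j>y_j$ and
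$$\frac{G_{\ell i}(y_i)}{G_{\ell i}(x_i)}<\frac{G_{\ell j}(y_j+1)}{G_{\ell j}(y_j)}\qquad\text{for all }i\ne j .$$
For $\mathcal X\subseteq\mathcal X_0$ and $y\in\mathcal Y$, define
$$\begin{aligned}
J_{\mathcal X}(y)&=\{j:\ x_j>y_j\text{ for some }x\in\mathcal X\},\\
K_{\mathcal X}(y)&=\{(j,\ell):\ \text{some }x\in\mathcal X\text{ is }(y,j,\ell)\text{-close}\},\\
w_{\mathcal X}(y)&=\rho^2(n-1)\,|J_{\mathcal X}(y)|+|K_{\mathcal X}(y)| .
\end{aligned}$$
Both sets can only shrink when $\mathcal X$ shrinks. Moreover, $w_{\mathcal X}(y)\le(s+\rho^2(n-1))\,q(y)$.

In what follows, $y$ always ranges over $\mathcal Y$. We prove that, for every covered $b$ and every $\mathcal X\subseteq\{x\in\mathcal X_0:x\ge b\}$,
$$|\mathcal X|\le\sum_{y\ge b}w_{\mathcal X}(y). \tag{3}$$
The proposition follows by taking $b=0$ and $\mathcal X=\mathcal X_0$.

Suppose that (3) fails. Choose a violating pair $(b,\mathcal X)$ with $|\mathcal X|$ smallest and, subject to that, with $b$ maximal. Then $\mathcal X\neq\emptyset$. Put
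$$\mathcal X_z=\{x\in\mathcal X:x\ge z\},\qquad W=\{z>b: z\text{ is covered}\}.$$
By this choice, (3) holds for $(z,\mathcal X_z)$ whenever $z\in W$.

Let $\nu_\ell$ be the image of $\mu_\ell$ under the coordinatewise map $z\mapsto\max(z,b)$, and let $\nu=\sum_\ell\nu_\ell$. By Proposition 2, $\nu_\ell$ is $\rho$-product on $\{z\ge b\}$. Its factors are $\pi'_{\ell j}(b_j)=G_{\ell j}(b_j)$ and $\pi'_{\ell j}(a)=\pi_{\ell j}(a)$ for $a>b_j$. For every point $x\ge b$,
$$f(x)-f(b)=\sum_{b<z\le x}\nu(z). \tag{4}$$

*Step 1: a triple for each point and each summand.* Fix $\ell$ and $x\in\mathcal X$, and omit $\ell$ from $G$ and $\pi'$. Since $b$ is covered and $x$ is not, $x>b$. Among the coordinates with $x_j>b_j$, choose $j$ to minimize
$$\sigma=\frac{G_j(x_j)}{G_j(x_j-1)}>1 .$$
Since $x$ is a minimal uncovered point, there is $y\ge x-e_j$. It satisfies $y\ge b$ and $y_j=x_j-1$.

We claim that $x$ is not $(y,j,\ell)$-close. Let $x'\in\mathcal X$ be any $(y,j,\ell)$-close point. Then $x'_j\ge x_j$. If $x'_i<x_i$ for some $i\ne j$, then $x_i>b_i$, and the choice of $j$ gives
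$$\frac{G_i(y_i)}{G_i(x'_i)}\ge\frac{G_i(x_i)}{G_i(x_i-1)}\ge\sigma .$$
This contradicts closeness. Hence $x'\ge x$, and so $x'=x$ because $\mathcal X$ is an antichain.

Consequently, if $x$ were close, deleting it would remove $(j,\ell)$ from $K_{\mathcal X}(y)$. The left side of (3) would fall by one and the right side by at least one. This would give a smaller violating pair, so the claim holds.

There is therefore a coordinate $i\ne j$ with
$$G_i(y_i)/G_i(x_i)\ge\sigma. \tag{5}$$
In particular, $y_i>x_i$. Assign the triple $(y,j,i)$ to $(x,\ell)$.

*Step 2: a rectangle of comparable mass.* Let $Z_\ell(x)$ consist of the points $z$ that agree with $x$ outside $\{i,j\}$ and satisfy
$$b_j\le z_j<x_j,\qquad x_i<z_i\le y_i .$$
Each of them has $b<z\le y$, so $Z_\ell(x)\subseteq W$. Each differs from $x$ in two coordinates. Using $\pi'_i(x_i)\le G_i(x_i)$ and (5), we obtain
$$\rho^2\,\frac{\nu_\ell(Z_\ell(x))}{\nu_\ell(x)}\ \ge\ \frac{G_j(x_j-1)}{\pi'_j(x_j)}\cdot\frac{G_i(y_i)-G_i(x_i)}{\pi'_i(x_i)}\ \ge\ \frac1{\sigma-1}\,(\sigma-1)=1. \tag{6}$$

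*Step 3: slack pays for overlapping rectangles.* For $z\in W$, let
$$\Delta(z)=\sum_{y\ge z}\bigl(w_{\mathcal X}(y)-w_{\mathcal X_z}(y)\bigr).$$
Fix $\ell$. Suppose that $z\in Z_\ell(x)$, with assigned triple $(y,j,i)$. Then $y\ge z$ and $j\in J_{\mathcal X}(y)$. However, $j\notin J_{\mathcal X_z}(y)$: a point $x'\ge z$ with $x'_j>y_j$ satisfies $x'>x$, so it cannot lie in $\mathcal X$. Each pair $(y,j)$ arising in this way therefore contributes $\rho^2(n-1)$ to $\Delta(z)$.

The point $z$ and the triple determine all coordinates of $x$ except the $i$-th. Since $\mathcal X$ is an antichain, they determine $x$. So each pair $(y,j)$ arises from at most $n-1$ points $x$, and
$$\rho^2\,|\{x\in\mathcal X:z\in Z_\ell(x)\}|\le\Delta(z).$$
By (6), $\nu_\ell(x)\le\rho^2\nu_\ell(Z_\ell(x))$. Summing over $x$ and $\ell$ gives
$$\nu(\mathcal X)\le\sum_{z\in W}\nu(z)\Delta(z). \tag{7}$$

*Step 4: averaging.* If $z$ is uncovered and $z\le x\in\mathcal X$, then $z=x$. We use this fact with (4), then (7) and the induction hypothesis, and then (4) again:
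$$\begin{aligned}
(\delta-f(b))\,|\mathcal X|&<\sum_{x\in\mathcal X}\bigl(f(x)-f(b)\bigr)=\nu(\mathcal X)+\sum_{z\in W}\nu(z)\,|\mathcal X_z|\\
&\le\sum_{z\in W}\nu(z)\Bigl(\Delta(z)+\sum_{y\ge z}w_{\mathcal X_z}(y)\Bigr)=\sum_{z\in W}\nu(z)\sum_{y\ge z}w_{\mathcal X}(y)\\
&=\sum_{y\ge b}w_{\mathcal X}(y)\bigl(f(y)-f(b)\bigr)\le(\delta-f(b))\sum_{y\ge b}w_{\mathcal X}(y).
\end{aligned}$$
Since $b$ is covered, $\delta-f(b)\ge0$, and the strict inequality excludes zero. Dividing by $\delta-f(b)$ shows that $(b,\mathcal X)$ satisfies (3), a contradiction. $\square$

**Monotone polynomial systems.** The first consequence does not involve classifiers.

**Proposition 4.** *Consider $r$ inequalities on $\Lambda$, each of the form $\sum_{\ell=1}^s\prod_{j=1}^n g_{\ell j}(x_j)\le\tau$ with nonnegative nondecreasing functions $g_{\ell j}$. For every nonempty set $\mathcal Y$ of feasible points, at most*
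$$rn(s+n-1)\,|\mathcal Y|$$
*points of $\mathcal I(\mathcal Y)$ are infeasible. If feasibility can be tested in polynomial time, then all maximal feasible points can be generated in incremental quasi-polynomial time.*

*Proof.* Set $\pi_{\ell j}(a)=g_{\ell j}(a)-g_{\ell j}(a-1)$, with $g_{\ell j}(-1)=0$. Apply Proposition 3 with $\rho=1$ to each inequality, and add the bounds. For a monotone system with a polynomial feasibility test, a polynomial bound of this kind reduces finding the next maximal feasible point to polynomially many instances of $\mathsf{Dual}$ over $\Lambda$ [4] (see also [11, Section 1]). $\square$

This covers explicitly listed polynomials with nonnegative coefficients, with no bound on the number of variables in a monomial.

**Decision trees.** The second consequence is the dual bound for explanations.

**Proposition 5.** *Let $\kappa$ be a DT, and let the distribution be a mixture of $r$ distributions that are $\rho$-product. For every $\delta$ and every nonempty family $\mathbb A$ of relevant sets,*
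$$|\mathbb D(\mathbb A)|\le\bigl(rN+\rho^2(m-1)\bigr)\,\|\mathbb A\|.$$
*In particular, under any product distribution,*
$$|\mathbb D_{\min}|\le(N+m-1)\,\|\mathbb C_{\min}\|. \tag{8}$$
*Under the uniform distribution, there are DTs for which the ratio of the two sides of (8) tends to $1$.*

*Proof.* Restrict each mixture component to each of the $N$ paths. Map $\mathbf x$ to the vector $z\in\{0,1\}^m$ with $z_i=1$ exactly when $x_i\ne v_i$. By Proposition 2, this gives a sum of $rN$ measures that are $\rho$-product. Its cumulative function is $f(z)=\epsilon(\{i:z_i=0\})$.

Represent $S\in\mathbb A$ by the indicator vector $y$ of $\mathcal F\setminus S$, so that $q(y)=|S|$. The indicator vector of $T$ is uncovered exactly when $T$ hits every member of $\mathbb A$. Its $f$-value exceeds $\delta$ exactly when $T$ is dual. Proposition 3 now gives the bound.

For sharpness, add to Example 1 a set $E$ of $d=t^2$ untested features, each with $4^t$ values. Let $\delta=(3/4)^t4^{-td}$. A set that contains one of the pairs, or all of $E$, is relevant. Any other set has error at least $4^{-t}4^{-t(d-1)}>\delta$. Hence $\|\mathbb C_{\min}\|=m=t^2+2t$, $N=2^t$ and $|\mathbb D_{\min}|=t^22^t$. $\square$

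## 5 Enumeration for DTs & Other Classifiers

**DTs with an arbitrary threshold.** Algorithm 1 is the joint generation scheme of [2, 14]. Proposition 5 supplies the bound on its running time.

> **Algorithm 1: enumeration by duality**
>
> 1. Output $S=\mathsf{Shrink}(\mathcal F)$. Set $\mathbb A\gets\{S\}$ and $\mathbb B\gets\emptyset$.
> 2. While $\mathsf{Dual}(\mathbb A,\mathbb B)$ returns a set $T$:
>    - if $T$ is dual, add it to $\mathbb B$;
>    - otherwise, output $\mathsf{Shrink}(\mathcal F\setminus T)$ and add it to $\mathbb A$.

**Proposition 6.** *Given a DT, an instance, a rational $\delta$ and a mixture of product distributions with rational parameters, Algorithm 1 enumerates $\mathbb C_{\min}$ in incremental quasi-polynomial time. The problem has an incremental polynomial algorithm if and only if $\mathsf{Dual}$ has a polynomial algorithm.*

*Proof.* Each set output in step 2 is new, since $T$ misses it and hits all earlier outputs. Suppose that the algorithm stops without some $S\in\mathbb C_{\min}$. Then $\mathcal F\setminus S$ hits every member of $\mathbb A$, so it contains some $T\in\mathrm{MHS}(\mathbb A)=\mathbb B$. This dual set misses the relevant set $S$, which is impossible.

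Since $\mathbb D(\mathbb A)$ grows with $\mathbb A$, the inclusion $\mathbb B\subseteq\mathbb D(\mathbb A)$ holds throughout. Let the mixture have $r$ components. While $|\mathbb A|\le t$, Proposition 5 gives
$$|\mathbb A|+|\mathbb B|\le t+(rN+m-1)\,mt .$$
Every successful call to $\mathsf{Dual}$ increases the left side by one. Hence both the number and the size of the calls are polynomial. Evaluating $\epsilon$ takes polynomial time, as it is a sum of $rN$ explicit products. This proves the time bound and one direction of the equivalence.

The other direction is known from the exact case [10]. Given a hypergraph with nonempty edges, build the trie whose counterexamples are their indicator vectors. With $\mathbf v=\mathbf 0$, $\delta=0$ and the uniform distribution, $\mathbb C_{\min}$ is the family of its minimal hitting sets. $\square$

Mixtures of products include naive Bayes models and empirical distributions. The same proof covers $\rho$-product components when $\rho$ is polynomially bounded and the probability of a product set is computable in polynomial time. Markov chains with probabilities bounded below by an inverse polynomial are an example. By a recent reduction [19], improving Proposition 6 to incremental polynomial time would solve 3SAT in subexponential time.

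**Polynomial delay.** When $1/\delta$ is moderate, dualization can be avoided. Deficient sets are then small, so visiting all of them costs little more than listing the maximal ones, as observed for frequent itemsets in [13]. Proposition 1 shows that this traversal also finds relevant sets at a steady rate.

> **Algorithm 2: enumeration by traversal**
>
> If $\emptyset$ is relevant, output it and stop. Otherwise call $\mathsf{Visit}(\emptyset)$, where $\mathsf{Visit}(S)$ is:
>
> 1. Set $X\gets\mathsf{Grow}(S)$. For each $i\notin X$, record $\mathsf{Shrink}(X\cup\{i\})$.
> 2. For each $i\notin S$ with $S\cup\{i\}$ relevant, record $\mathsf{Shrink}(S\cup\{i\})$.
> 3. For each $i$ larger than all elements of $S$, with $S\cup\{i\}$ deficient, call $\mathsf{Visit}(S\cup\{i\})$.

Recorded sets are stored in a trie, and each enters an output queue the first time it is recorded. Using a queue to even out the delay is a standard device [8].

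**Proposition 7.** *Let $\delta>0$, assume (2), and put*
$$B=\Bigl\lceil 2^k\Bigl(2^k+\tfrac2\delta\bigl(1+(k+1)\ln(m+1)\bigr)\Bigr)\Bigr\rceil .$$
*For any classifier, each of $\mathbb C_{\min}$ and $\mathbb D_{\min}$ can be enumerated with a delay of $O(Bmk)$ evaluations of $\epsilon$ and trie operations. Under the uniform distribution, this is $O\bigl(m\,\delta^{-2}\log^2(2/\delta)\log(m+1)\bigr)$.*

*Proof.* If $\emptyset$ is relevant, then $\mathbb C_{\min}=\{\emptyset\}$ and $\mathbb D_{\min}$ is empty. Otherwise, each deficient set is visited exactly once, since deficient sets are closed under taking subsets. They have at most $k$ elements, so a visit costs $O(mk)$ operations apart from its recursive calls. Every minimal relevant set is a deficient set plus one element, and so it is recorded in step 2.

Let $\mathbb A$ be the family recorded once steps 1 and 2 of the first $t\ge1$ visits are complete. It is nonempty, because $X\ne\mathcal F$. For each $X$ computed so far, $X$ is deficient and every $X\cup\{i\}$ with $i\notin X$ contains a member of $\mathbb A$. Hence $\mathcal F\setminus X\in\mathbb D(\mathbb A)$.

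Each visited set lies in such an $X$, and each $X$ has at most $2^k$ subsets. Also $|\mathbb A|\le(m+1)^{k+1}$. Proposition 1 therefore gives
$$t\le2^k\,|\mathbb D(\mathbb A)|\le B\,|\mathbb A| .$$
Release one queued set after every $B$-th visit. The inequality shows that one is always available. Release the remaining sets when the traversal ends.

For $\mathbb D_{\min}$, queue the distinct sets $\mathcal F\setminus X$ instead. All members of $\mathbb D_{\min}$ occur, because every maximal deficient set is visited. At least $t/2^k\ge t/B$ of them occur in the first $t$ visits. $\square$

**KC languages.** Under the uniform distribution, $\epsilon(S)$ is obtained by conditioning on $\mathbf v_S$ and counting models. Thus Proposition 7 gives exact enumeration, with delay polynomial in the input size and $1/\delta$, for every language that supports these two operations in polynomial time. This includes DTs, OBDDs and d-DNNFs [9]. It is the same condition under which Izza et al. [17] compute a single set.

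**Black-box classifiers.** If counting is intractable, random examples suffice, at the cost of some slack in the threshold.

**Proposition 8.** *Let $\delta,\eta\in(0,1)$, $\gamma\in(0,\frac12]$ and $k=\lfloor\log_2(4/\delta)\rfloor$. Suppose that any classifier is evaluated on*
$$M=\bigl\lceil12\gamma^{-2}\delta^{-1}\ln\bigl(2(m+1)^{k+1}/\eta\bigr)\bigr\rceil$$
*independent uniform points. With probability at least $1-\eta$, one can then enumerate, with delay polynomial in $m$ and $M$, an antichain with two properties. Every member has error at most $(1+\gamma)\delta$, and every set with error at most $(1-\gamma)\delta$ contains a member.*

The supplementary material contains the proof.

## 6 Hardness Results

For $\delta=0$, all minimal dual sets of a DT can be listed in polynomial time [15]. With an arbitrary threshold, they become the harder of the two families.

**Proposition 9.** *Given a boolean DT, an instance, $\delta$ and a list $\mathbb B\subseteq\mathbb D_{\min}$, deciding whether $\mathbb B=\mathbb D_{\min}$ is coNP-hard. This holds even if the DT is also an OBDD.*

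Furthermore, Proposition 6 does not extend to KC languages.

**Proposition 10.** *Given an OBDD, an instance and a list $\mathbb A\subseteq\mathbb C_{\min}$, deciding whether $\mathbb A=\mathbb C_{\min}$ is coNP-hard. This holds for $\delta=0$ and for $\delta=2^{-m-1}$.*

Both are proved in the supplementary material. A list can be tested for completeness by running an enumerator for the time it would need if the list were complete. So neither family can be enumerated in time polynomial in the input and output size unless $\mathrm P=\mathrm{NP}$. A quasi-polynomial bound would put NP in quasi-polynomial time. In particular, for OBDDs, the polynomial in $1/\delta$ of Proposition 7 cannot be replaced by a polynomial in $\log(1/\delta)$ unless $\mathrm P=\mathrm{NP}$.

## 7 Conclusions

This paper makes the duality for I$\delta$-relevant sets quantitative. Under the uniform distribution, all minimal sets can be listed with delay polynomial in $1/\delta$ and the input size whenever the error is efficiently computable. For DTs, a sharp linear bound makes enumeration at any threshold no harder than the enumeration of exact explanations. The same bound applies to monotone polynomial inequalities of unrestricted degree.

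The results concern the joint error. Minimality with respect to conditional precision is a different notion, for which finding even one set is NP-hard [1]. The algorithms also store the sets that they find, and it remains open whether the delay of Proposition 7 can be achieved in polynomial space.

## References

[1] M. Arenas, P. Barceló, M. Romero, and B. Subercaseaux. On computing probabilistic explanations for decision trees. In *NeurIPS*, 2022.

[2] J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Inf. Comput.*, 123(1):50–63, 1995.

[3] E. Boros, K. Elbassioni, V. Gurvich, and L. Khachiyan. An inequality for polymatroid functions and its applications. *Discrete Appl. Math.*, 131(2):255–281, 2003.

[4] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, and K. Makino. Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities. *SIAM J. Comput.*, 31(5):1624–1643, 2002.

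[5] E. Boros, V. Gurvich, L. Khachiyan, and K. Makino. On maximal frequent and minimal infrequent sets in binary matrices. *Ann. Math. Artif. Intell.*, 39(3):211–221, 2003.

[6] E. Boros, V. Gurvich, L. Khachiyan, and K. Makino. Dual-bounded generating problems: Weighted transversals of a hypergraph. *Discrete Appl. Math.*, 142:1–15, 2004.

[7] L. Bounia and F. Koriche. Approximating probabilistic explanations via supermodular minimization. In *UAI*, 2023.

[8] F. Capelli and Y. Strozecki. Incremental delay enumeration: Space and time. *Discrete Appl. Math.*, 268:179–190, 2019.

[9] A. Darwiche and P. Marquis. A knowledge compilation map. *J. Artif. Intell. Res.*, 17:229–264, 2002.

[10] A. de Colnet and P. Marquis. On the complexity of enumerating prime implicants from decision-DNNF circuits. In *IJCAI*, 2022. arXiv:2301.13328.

[11] K. Elbassioni. Dual bounded generation: Polynomial, second-order cone and positive semidefinite matrix inequalities. arXiv:2407.02201, 2024.

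[12] M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms*, 21(3):618–628, 1996.

[13] D. Gunopulos, R. Khardon, H. Mannila, and H. Toivonen. Data mining, hypergraph transversals, and machine learning. In *PODS*, 1997.

[14] V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Appl. Math.*, 96–97:363–373, 1999.

[15] X. Huang, Y. Izza, A. Ignatiev, and J. Marques-Silva. On efficiently explaining graph-based classifiers. In *KR*, 2021.

[16] A. Ignatiev, N. Narodytska, N. Asher, and J. Marques-Silva. From contrastive to abductive explanations and back again. In *AIxIA*, 2020.

[17] Y. Izza, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. Efficient explanations with relevant sets. arXiv preprint, June 2021.

[18] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. Dual-bounded generating problems: Efficient and inefficient points for discrete probability distributions and sparse boxes for multidimensional data. *Theor. Comput. Sci.*, 379(3):361–376, 2007.

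[19] Y. Kobayashi, K. Kurita, and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

[20] A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781, 2023.

[21] S. Wäldchen, J. MacDonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.*, 70:351–387, 2021.

## Supplementary Material

### Proofs

**Sampling (Proposition 8).** Let $\hat\epsilon$ be the error under the empirical distribution of the sample. By Bernstein's inequality, for each fixed $S$ the bound
$$|\hat\epsilon(S)-\epsilon(S)|\le\tfrac\gamma2\max(\epsilon(S),\delta) \tag{9}$$
fails with probability at most $2\exp(-M\gamma^2\delta/12)$. So, with probability at least $1-\eta$, it holds for all $S$ with $|S|\le k+1$. Assume that this event occurs.

A set of size $k+1$ has $\epsilon(S)<\delta/4$, and hence $\hat\epsilon(S)<\delta/2$. By monotonicity, $\hat\epsilon$ satisfies (2). Use Proposition 7 to enumerate the minimal sets with $\hat\epsilon(S)\le\delta$. They have at most $k+1$ elements, so (9) gives
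$$\epsilon(S)\le\delta/(1-\gamma/2)\le(1+\gamma)\delta .$$

Conversely, let $\epsilon(S)\le(1-\gamma)\delta$. Then $\hat\epsilon(S)\le\delta$, by (9) if $|S|\le k+1$ and by (2) otherwise. Thus $S$ contains an enumerated set. $\square$

**Dual sets of DTs (Proposition 9).** The reduction adapts the hardness proof for maximal frequent sets in [5] to the uniform distribution. Given a graph $(V,E)$ and an integer $d\ge3$, we ask whether it has an independent set of size $d$.

Let $P=E\times\{1,\dots,d-2\}$. The features are $V\cup P$, and $\mathbf v=\mathbf 0$. The counterexamples are the indicator vectors of the sets
$$\{u\}\cup P\quad(u\in V),\qquad\qquad e\cup\bigl(P\setminus\{(e,j)\}\bigr)\quad((e,j)\in P).$$
The trie of these vectors is a DT of polynomial size, and it is also an OBDD. With $\delta=(d-1)2^{-m}$, a set $T$ is dual exactly when it contains at least $d$ of the listed sets.

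If $T$ omits an element of $P$, it contains at most one listed set. If $T=P\cup I$ with $I\subseteq V$, it contains $|I|+(d-2)\,e(I)$ of them, where $e(I)$ counts the edges inside $I$. Hence $\mathbb D_{\min}$ consists of the sets $P\cup e$ for $e\in E$, and the sets $P\cup I$ for independent $I$ of size $d$. The list $\{P\cup e:e\in E\}$ is therefore complete exactly when the graph has no such independent set. $\square$

**Relevant sets of OBDDs (Proposition 10).** Let $\varphi$ be a CNF with clauses $C_1,\dots,C_p$ over $n\ge1$ variables. We may assume that no clause is tautological and that no literal occurs in every clause.

Introduce a boolean feature $z_j$ for each clause and one for each of the $2n$ literals. Let $\mathbf v=\mathbf 1$. A point is a counterexample if three conditions hold:

- exactly one $z_j$ is $1$;
- exactly one literal of each variable is $1$;
- the assignment so encoded falsifies $C_j$.

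An OBDD of size $O(p^2+pn)$ recognizes these points. It reads the $z_j$ first, remembers $j$, and then reads the literals in complementary pairs. For $\delta<2^{-m}$, a set is deficient exactly when some counterexample is $1$ on all of it.

Let $\mathbb A$ consist of the pairs $\{z_i,z_j\}$ with $i\neq j$, the pairs of complementary literals, and the pairs $\{z_j,\lambda\}$ with $\lambda\in C_j$. Each is relevant. The assumptions on $\varphi$ make every singleton deficient, so $\mathbb A\subseteq\mathbb C_{\min}$.

Suppose that $\varphi$ is satisfiable. The true literals of a satisfying assignment form a relevant set that contains no member of $\mathbb A$. Thus $\mathbb A\ne\mathbb C_{\min}$.

Suppose that $\varphi$ is unsatisfiable, and let $S$ contain no member of $\mathbb A$. Its literals are consistent, and it has at most one $z_j$. If $z_j\in S$, none of its literals lies in $C_j$, so they extend to an assignment that falsifies $C_j$. If $S$ has no $z_j$, any extension of its literals falsifies some clause. In both cases $S$ is deficient. Thus $\mathbb A=\mathbb C_{\min}$. $\square$
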